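\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\RMMS}{\mathrm{RMMS}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Raising the Residual Maximin Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual maximin share (RMMS) can be guaranteed to $n$ agents with arbitrary monotone valuations over indivisible goods. However, already for a submodular valuation it may be only a $\frac1n$ fraction of the maximin share (MMS). We ask whether the share can be raised for such valuations without being lowered for any other valuation, and show that it can. We present a self-maximizing share that is feasible for monotone valuations, is never below the RMMS, and is at least $\frac{1}{2400}$-MMS for every subadditive valuation. It can be provided by a partial allocation that is EFX, and by a full allocation that is EFL. Previous work combined EFL (or even EF1) with a constant fraction of the MMS only up to submodular valuations. Our proof is existential and uses a fixed point theorem.
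\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible goods is to be divided among $n$ agents of equal entitlement. Agent $i$ has a valuation $v_i$ over bundles, and all valuations in this paper are monotone and satisfy $v_i(\emptyset)=0$. A {\em share} $s$ specifies a value $s(\items,v_i,n)$ that the agent may expect, whatever the valuations of the others are. It is {\em feasible} for a class of valuations if every $n$ agents from the class can receive their share values simultaneously. Other standard terms are defined in Section~\ref{sec:preliminary}.

Feige~\cite{Fei25a} introduced the following share.

\begin{definition}
\label{def:RMMS}
The {\em residual maximin share} $\RMMS(\items,v,n)$ is the largest $t$ with the following property. Whenever $0\le k<n$ bundles, each of value below $t$, are taken out of $\items$, the items that are left can be partitioned into $n-k$ bundles of value at least $t$.
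\end{definition}

He showed that the RMMS is feasible for all monotone valuations, that it is self-maximizing, and that it is compatible with the comparison-based notions EFX (for partial allocations) and EFL (for full allocations). For additive valuations it is at least $\frac23$ of the maximin share (MMS). He also identified a weakness. Suppose that the items form an $n\times n$ grid, and the value of a bundle is the number of rows that it meets. This valuation is submodular and its MMS is $n$. Its RMMS is only $1$, because $n-1$ rows may be taken out.

If all agents are subadditive, then a constant fraction of the MMS is now known to be feasible~\cite{NPS26,FF26b}. That guarantee can be well below the RMMS (it is so for additive agents), and it offers nothing to agents whose valuations have complementarities. This suggests the following question.

\begin{quote}
Can the RMMS be raised to a constant fraction of the MMS on subadditive valuations, while every agent, subadditive or not, keeps her full RMMS?
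\end{quote}

There is no general principle to appeal to, since already for additive valuations no feasible share dominates all other feasible shares~\cite{BF22}. Nor can the raised share have the property in Definition~\ref{def:RMMS}, on which the feasibility proof of the RMMS rests, since the RMMS is the largest share that has it.

We answer the question affirmatively, and retain all the good properties of the RMMS listed above. Our share is defined for all monotone valuations, and makes no reference to subadditivity. Call a bundle {\em $t$-robust} for $v$ if, however it is split into two (possibly empty) parts, some part has value at least $t$. Thus, the chooser in a game of cut-and-choose over this bundle is sure to get $t$.

\begin{definition}
\label{def:CS}
The {\em chooser share} $\CS(\items,v,n)$ is the largest $t$ such that for some integer $0\le \ell\le n$, the set $\items$ contains $\ell$ single items of value at least $t$ and $800(n-\ell)$ bundles that are $t$-robust, all pairwise disjoint. The {\em raised residual maximin share} is
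\[
\RMMS^+(\items,v,n)=\max\{\RMMS(\items,v,n),\ \CS(\items,v,n)\}.
\]
\end{definition}

The next two statements are simple. (They are proved in Section~\ref{sec:proofs}, as are our other results.)

\begin{observation}
\label{obs:value}
For every subadditive valuation $v$, $\CS(\items,v,n)$ is at least $\frac{1}{2400}\MMS(\items,v,n)$, and at least $\frac12\MMS(\items,v,800n)$.
\end{observation}

\begin{proposition}
\label{pro:self}
The share $\RMMS^+$ is self-maximizing.
\end{proposition}

Our main result is that $\RMMS^+$ is feasible, even together with EFX.

\begin{theorem}
\label{thm:main}
For every $n$ monotone valuations, there is a partial EFX allocation in which every agent $i$ gets value at least $\RMMS^+(\items,v_i,n)$.
\end{theorem}

\begin{corollary}
\label{cor:main}
For every $n$ monotone valuations, there are a partial EFX allocation and a full EFL allocation, each of which gives:
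\begin{enumerate}
\item to every agent, at least her RMMS;
\item to every agent whose own valuation is subadditive, at least $\frac{1}{2400}$ of her MMS and at least half of her $1$-out-of-$800n$ MMS.
\end{enumerate}
\end{corollary}

The closest previous result is that of Feige and Fine~\cite{FF26a}, who obtain allocations that are EFL and $0.142$-MMS for submodular valuations. They do not guarantee the RMMS, and they leave the extension to XOS and subadditive valuations open. For these two classes, the best ratio that we know of in the literature in combination with any one of RMMS, EFX, EFL or EF1 is $\frac1n$~\cite{Fei25a,FF26a}. Our ratio is independent of $n$. It is however much smaller than the ratio of $\frac18$ that is known when nothing else is required~\cite{FF26b}, and we have not tried to optimize it.

Let us explain the difficulty. The RMMS has to be met exactly, so we cannot split the items between two allocation procedures. Instead, we first serve the agents whose chooser share exceeds their RMMS. Every other agent tolerates the removal of a bundle that she finds unacceptable. If she finds it acceptable, we may have to hand it to her, and then the intended recipient needs another bundle. A single agent might in this way have to supply about $n$ bundles, and we do not know which agent this will be until the bundles are chosen.

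We therefore construct a family of disjoint bundles for {\em every} way of dividing the burden of supply among the agents, such that the families vary in a lower semicontinuous way (Lemma~\ref{lem:supply}). Each family is offered to all $n$ agents in a matching market. The market takes care both of EFX and of the agents who wait for their RMMS (Lemma~\ref{lem:market}). The KKM lemma then finds a division of the burden under which all the suppliers are served.

\section{Preliminaries}
\label{sec:preliminary}

A {\em partial allocation} consists of disjoint bundles $A_1,\ldots,A_n$, and it is {\em full} if their union is $\items$. A valuation is {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Additive, submodular and XOS valuations are all subadditive.

For a positive integer $d$, the {\em $1$-out-of-$d$ maximin share} $\MMS(\items,v,d)$ is the largest $t$ such that $\items$ can be partitioned into $d$ bundles of value at least $t$. The MMS~\cite{Bud11} is the case $d=n$, and $\rho$-MMS stands for $\rho$ times this value.

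A partial allocation is {\em EFX}~\cite{CKM19} if $v_i(A_i)\ge v_i(S)$ for all agents $i,j$ and all $S\subsetneq A_j$. It is {\em EFL}~\cite{BBKN18} if for all $i,j$ with $|A_j|\ge2$, some $e\in A_j$ satisfies $v_i(A_i)\ge\max\{v_i(\{e\}),v_i(A_j\setminus\{e\})\}$. Dropping the term $v_i(\{e\})$ gives {\em EF1}. Each of these three properties implies the next.

\begin{definition}[\cite{BF22}]
A share $s$ is {\em self-maximizing} if for all valuations $v,v'$, some bundle $T$ satisfies both $v'(T)\ge s(\items,v',n)$ and $v(T)\le s(\items,v,n)$.
\end{definition}

We use the following results as black boxes, along with Hall's theorem, the minimax theorem and linear programming duality.

\begin{lemma}[\cite{Fei25a}]
\label{lem:known}
For monotone valuations, the following hold.
\begin{enumerate}
\item The RMMS is self-maximizing.
\item For every partial EFL allocation there is a full EFL allocation in which no agent has a smaller value.
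\end{enumerate}
\end{lemma}

For a finite nonempty set $Q$, let $\Delta_Q=\{z\in\mathbb{R}_{\ge0}^Q:\sum_i z_i=1\}$.

\begin{lemma}[KKM lemma~\cite{KKM29}]
\label{lem:KKM}
Let $(U_i)_{i\in Q}$ be relatively open subsets of $\Delta_Q$. If every $z\in\Delta_Q$ belongs to $U_i$ for some $i$ with $z_i>0$, then the sets $U_i$ have a common point.
\end{lemma}

(The lemma is usually stated for closed sets. To get the form above, shrink the open cover formed by the sets $U_i\cap\{z_i>0\}$ to a closed cover.)

\subsection{Additional related work}

The RMMS grew out of the analysis of the lone divider method in~\cite{KPW18,AR25}, and is studied further in~\cite{AFM26,Qin26,AAM26}. Our Lemma~\ref{lem:extend} is the argument of~\cite{AR25,Fei25a}, started from a nonempty allocation. Passing to a minimal envied subset in order to maintain EFX goes back to~\cite{CKMS21}.

For subadditive valuations, no ratio above $\frac12$ with respect to the MMS is feasible~\cite{GHS22}. Following a ratio of $\Omega(1/\log^* n)$~\cite{LS26}, ratios of $\frac19$~\cite{NPS26} and $\frac18$~\cite{FF26b} were obtained. Both proofs construct two allocations, one by bidding and one by local search, and merge them using~\cite{Fei25b}. We use only the first of these ingredients. In it, an agent bids against independent copies of the bids of her opponents~\cite{FFGL13,MNP26}, and the minimax theorem makes her bid distribution independent of the opponents~\cite{LS26}. The first half of the proof of Lemma~\ref{lem:bids} follows Claims 3.1--3.3 of~\cite{FF26b}. We then dualize it, to obtain a linear bound on the probability of losing.

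Thinned quantile shares~\cite{JMR26}, a variant of the quantile shares of~\cite{BFHN24}, are also feasible for all monotone valuations. They are based on the value of a random bundle, which need not approximate the MMS. For example, let the value of a subset of the $n\times n$ grid be its largest intersection with a row. This valuation is XOS and has MMS $n$, whereas a random set of density $\frac1n$ has value $O(\log n)$ with high probability.

Our market runs deferred acceptance~\cite{GS62}, and Lemma~\ref{lem:monotone} is a version of its well known comparative statics (see~\cite{KC82}). Letting rejected agents propose again with higher priority is an idea from~\cite{Kir11,Kav14}. The proof of Lemma~\ref{lem:sample} uses the double sampling method of~\cite{VC71}. Aharoni and Haxell~\cite{AH00} used Sperner's lemma to choose disjoint sets, one for each agent, and our use of the KKM lemma is in the same spirit.

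\section{Proofs}
\label{sec:proofs}

\subsection{The chooser share versus the MMS: proof of Observation~\ref{obs:value}}

\begin{proof}
For subadditive $v$, a bundle of value at least $2t$ is $t$-robust. Taking $\ell=0$ in Definition~\ref{def:CS} gives the second bound.

For the first bound, let $t=\frac{1}{2400}\MMS(\items,v,n)$, and assume that $t>0$. If at least $n$ items have value at least $t$, take $\ell=n$. Otherwise, let $\ell$ be the number of such items. At least $n-\ell$ parts of an MMS partition contain none of them. From each of these parts, repeatedly remove a minimal subset of value at least $2t$. By minimality and subadditivity, such a subset has value below $3t$. After $j\le799$ removals, the rest of the part has value at least $2400t-3jt\ge2t$. Hence each of these parts yields $800$ disjoint $t$-robust bundles.
\end{proof}

\subsection{The raised share is self-maximizing: proof of Proposition~\ref{pro:self}}

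\begin{proof}
Given $v$ and $v'$, let $t'=\CS(\items,v',n)$, and let $T$ minimize $v$ among the bundles with $v'(T)\ge t'$. Every bundle of $v'$-value at least $t'$ has $v$-value at least $v(T)$. So the items and bundles that witness $t'$ for $v'$ also witness $v(T)$ for $v$, and $v(T)\le\CS(\items,v,n)$. Thus CS is self-maximizing, and so is the RMMS, by Lemma~\ref{lem:known}. For their maximum, use the bundle $T$ provided by the share that is larger at $v'$.
\end{proof}

\subsection{Safe states}

We turn to Theorem~\ref{thm:main}. Let $t_i=\RMMS^+(\items,v_i,n)$. A bundle is {\em acceptable} to agent $i$ if she values it at $t_i$ or more, and is {\em robust} for her if it is $t_i$-robust for $v_i$.

\begin{definition}
A {\em safe state} is a set $W$ of agents together with disjoint nonempty bundles $(A_i)_{i\in W}$, such that:
\begin{enumerate}
\item[(S1)] $A_i$ is acceptable to $i$, for every $i\in W$.
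\item[(S2)] $v_i(A_i)\ge v_i(S)$ for all $i,j\in W$ and $S\subsetneq A_j$.
\item[(S3)] If $i\notin W$, $j\in W$ and $|A_j|\ge2$, then $A_j$ is not acceptable to $i$.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:main} follows if there is a safe state that includes all agents. The next lemma shows that agents who need only their RMMS may be left for the end.

\begin{lemma}
\label{lem:extend}
Suppose that in some safe state, every agent $i$ who is not included has $t_i=\RMMS(\items,v_i,n)>0$. Then there is a safe state that includes all agents.
\end{lemma}

\begin{proof}
Among the safe states that satisfy the hypothesis, choose one that maximizes $|W|$, and subject to this, maximizes $\sum_{j\in W}v_j(A_j)$. Call the agents outside $W$ {\em waiting}, and suppose that there are $u\ge1$ of them.

Let $i$ be a waiting agent, and let $k<n$ be the number of allocated bundles that are unacceptable to her. By Definition~\ref{def:RMMS}, the items outside these $k$ bundles can be partitioned into $n-k$ parts that are acceptable to $i$. By (S3), the other $|W|-k$ allocated bundles are single items, so they meet at most $|W|-k$ parts. This leaves $u$ parts that consist of unallocated items. Shrink each of them to a subset that is minimal among those acceptable to at least one waiting agent. Denote the resulting sets by $T_1,\ldots,T_u$. They are nonempty, because waiting agents have positive thresholds.

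Suppose first that some agent in $W$ strictly prefers a proper subset of some $T_r$ to her own bundle. Let $S$ be a minimal subset of $T_r$ that some agent in $W$ strictly prefers to her own bundle, and let this agent exchange her bundle for $S$. Property (S1) is kept, (S2) is kept by the minimality of $S$, and (S3) is kept by the minimality of $T_r$. The sum of values increases, a contradiction.

So there is no such agent. For $\cT\subseteq\{T_1,\ldots,T_u\}$, let $\Gamma(\cT)$ be the set of waiting agents to whom some member of $\cT$ is acceptable. Take a minimal nonempty $\cT$ with $|\Gamma(\cT)|\le|\cT|$. (The whole collection satisfies this inequality.) Every member of $\cT$ is acceptable to some waiting agent, and every nonempty $\cT'\subsetneq\cT$ has $|\Gamma(\cT')|>|\cT'|$. Hence $|\Gamma(\cT)|=|\cT|$, and by Hall's theorem the agents of $\Gamma(\cT)$ can be given distinct acceptable members of $\cT$. Add these agents to $W$.

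Properties (S1) and (S3) hold in the new state, by the choice of the matching and the definition of $\Gamma$. Property (S2) holds for the old agents, since none of them strictly prefers a proper subset of any $T_r$. It holds for the new agents, since no proper subset of an allocated bundle is acceptable to them. For old bundles this follows from (S3), and for new bundles from their minimality. As $|W|$ has increased, we again have a contradiction.
\end{proof}

\subsection{A market that produces safe states}

Let $\cF$ be a family of nonempty bundles, which we call {\em lots}. Lots may overlap. A {\em request} of agent $i$ is a triple $(B,S,\lambda)$, where $B$ is a lot, $S\subseteq B$ is nonempty and acceptable to $i$, and $\lambda\in\{0,\ldots,n\}$ is the {\em level} of the request. If $|S|=1$, only level $0$ is allowed. Requests are ranked as follows.
\begin{itemize}
\item An agent prefers requests of lower level. Within a level, she prefers higher $v_i(S)$.
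\item A lot prefers requests with smaller $|S|$. For equal $|S|$, it prefers higher level.
\end{itemize}
Remaining ties are broken by fixed orders that do not depend on $\cF$.

The {\em market on $\cF$} runs as follows. As long as some agent has no request that is currently held, and has requests that she has not yet submitted, one such agent submits the best of these to its lot. The lot holds the best request that it has received so far, and rejects any other.

A lot is {\em busy} if it receives a request during the run. At the end every busy lot holds one request, and these belong to distinct agents, so at most $n$ lots are busy. An agent is {\em settled} if at the end a level $0$ request of hers is held. Equivalently, she has a level $0$ request (submitted or not) that is never rejected.

\begin{lemma}
\label{lem:monotone}
The sets of busy lots and of settled agents do not depend on the order of submissions. If $\cF\subseteq\cF'$, then an agent who is settled in the market on $\cF$ is settled in the market on $\cF'$, and a lot of $\cF$ that is not busy in the market on $\cF$ is not busy in the market on $\cF'$.
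\end{lemma}

\begin{proof}
Fix a run $R$ on $\cF$ and a run $R'$ on $\cF'$, and consider only requests to lots of $\cF$. We show by induction along $R'$ that a request submitted in $R'$ is submitted in $R$, and a request rejected in $R'$ is rejected in $R$.

When an agent submits a request in $R'$, all her better requests have already been rejected in $R'$. They are then rejected in $R$, so she submits this request in $R$ as well. When a request is rejected in $R'$, both it and a request that the lot prefers to it have been submitted in $R'$. Both are then submitted in $R$, so it is rejected there too.

This proves the claims about $\cF\subseteq\cF'$. Taking $\cF=\cF'$ gives independence of the order.
\end{proof}

\begin{lemma}
\label{lem:market}
If the busy lots of a market are pairwise disjoint, then there is a safe state that includes all settled agents.
\end{lemma}

\begin{proof}
If every agent has a held request at the end, let $W$ contain all agents. Otherwise, fewer than $n$ requests are held, so some level $\lambda^*\in\{1,\ldots,n\}$ is used by none of them. In this case let $W$ contain the agents with a held request of level below $\lambda^*$. In both cases $W$ contains the settled agents. For $j\in W$, let $(B_j,A_j,\lambda_j)$ be her held request. The bundles $A_j$ are disjoint and satisfy (S1).

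Suppose that $i,j\in W$, $S\subsetneq A_j$ and $v_i(S)>v_i(A_i)$. Then $(B_j,S,0)$ is a request that $i$ prefers to her held request, so she submitted it. But $B_j$ prefers it to the request that it holds at the end, which is impossible. This proves (S2).

An agent $i\notin W$ has no held request, or has one of level above $\lambda^*$. So she submitted all her requests of level $\lambda^*$. If $j\in W$, $|A_j|\ge2$ and $A_j$ is acceptable to $i$, then one of these is $(B_j,A_j,\lambda^*)$. As $\lambda^*>\lambda_j$, the lot $B_j$ prefers it to the request that it holds, which is again impossible. This proves (S3).
\end{proof}

\subsection{The raised share and EFX: proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The lots will come from the following lemma, which is proved in Section~\ref{sec:supply}.

\begin{lemma}
\label{lem:supply}
Let $Q$ be a set of $q\ge1$ agents with positive thresholds, and let $\items'\subseteq\items$. Suppose that every $i\in Q$ has $799n_i$ disjoint robust bundles within $\items'$, where $n_i\ge q$ is an integer. Then one can associate with every $z\in\Delta_Q$ a family $\cB(z)$ of pairwise disjoint subsets of $\items'$, such that:
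\begin{enumerate}
\item[(a)] Every member of $\cB(z)$ is acceptable to some agent $i$ with $z_i>0$.
\item[(b)] $|\cB(z)|>\sum_{i\in Q}z_in_i$.
\item[(c)] $\cB(z)\subseteq\cB(z')$ for all $z'$ in some neighborhood of $z$.
\end{enumerate}
\end{lemma}

We now prove Theorem~\ref{thm:main}.

\medskip
\begin{proof}
If $m<n$ then all thresholds are $0$, and we give the items to distinct agents. So assume that $m\ge n$.

Let $\cS$ be the family of all single-item lots. Run the market on $\cS$, and let $L$ be the set of items whose lots are busy. All requests have level $0$, so exactly $|L|$ agents are settled. An unsettled agent submitted all her requests, so every item that is acceptable to her is in $L$. Her threshold is therefore positive, since $|L|<n\le m$.

Let $Q$ be the set of unsettled agents with $t_i>\RMMS(\items,v_i,n)$, and let $q=|Q|\le n-|L|$. If $q=0$, Lemmas~\ref{lem:market} and~\ref{lem:extend} finish the proof. So assume that $q\ge1$.

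For $i\in Q$ we have $t_i=\CS(\items,v_i,n)$. Take $\ell_i$ acceptable items and $800(n-\ell_i)$ robust bundles as in Definition~\ref{def:CS}, and put $n_i=n-\ell_i$. The $\ell_i$ items belong to $L$, so $n_i\ge n-|L|\ge q$. At most $|L|-\ell_i\le n_i$ of the robust bundles meet $L$. Hence Lemma~\ref{lem:supply} applies with $\items'=\items\setminus L$. For $i\in Q$ define
\[
U_i=\{z\in\Delta_Q:\ i\text{ is settled in the market on }\cS\cup\cB(z)\}.
\]
By (c) and Lemma~\ref{lem:monotone}, these sets are open.

We check the covering condition of Lemma~\ref{lem:KKM}. Suppose that at some $z$, no agent $i$ with $z_i>0$ is settled. These agents then submitted all their level $0$ requests. By (a), every lot of $\cB(z)$ is busy. For each such agent $i$, the lots of her $\ell_i$ items are busy as well, and they are not in $\cB(z)$. At most $n$ lots are busy, so $|\cB(z)|\le n-\ell_i=n_i$ for every $i$ with $z_i>0$. This contradicts (b).

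Hence some $z^*$ belongs to all the sets $U_i$. Consider the market on $\cS\cup\cB(z^*)$. By Lemma~\ref{lem:monotone}, each busy lot is either a single item of $L$ or a member of $\cB(z^*)$, so the busy lots are pairwise disjoint. The agents of $Q$ are settled, and so are the agents who were settled in the market on $\cS$. Every other agent has $t_i=\RMMS(\items,v_i,n)>0$. Lemmas~\ref{lem:market} and~\ref{lem:extend} now give a safe state that includes all agents. By (S1) and (S2), it is the required allocation.
\end{proof}

Corollary~\ref{cor:main} follows from Theorem~\ref{thm:main}, Observation~\ref{obs:value} and the second part of Lemma~\ref{lem:known}.

\subsection{A semicontinuous supply of bundles: proof of Lemma~\ref{lem:supply}}
\label{sec:supply}

The bundles will be won by bids for items. We first give each agent a distribution over bids. We then draw one sample of bids that works for all $z$ simultaneously, and finally use this sample to define $\cB(z)$.

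\paragraph{Step 1: bids and prices.}
Let $K_i=799n_i$ and $\Lambda=100m$. A {\em bid} is a vector indexed by $\items$ whose entries are multiples of $0.01$ in $[0,\Lambda]$. For bids $x,y$, let $\win(x,y)=\{e:x(e)>y(e)\}$. A bid $x$ of agent $i$ {\em loses to} $y$ if $\win(x,y)$ is not acceptable to $i$. Maxima of bids are taken coordinatewise, and the maximum of no bids is the zero vector.

\begin{lemma}
\label{lem:bids}
For every $i\in Q$ there are a distribution $\pi_i$ over bids that vanish outside $\items'$, and a vector $p_i\in\mathbb{R}^{\items}_{\ge0}$ with $\sum_e p_i(e)\le1$, such that $\E_{x\sim\pi_i}[x(e)]\le1/K_i$ for every item $e$, and for every bid $y$,
\begin{equation}
\label{eq:linear}
\Pr_{x\sim\pi_i}[x\text{ loses to }y]\le 0.03+\langle p_i,y\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Fix one robust bundle $P$ of agent $i$. Let $\mathcal C$ be the set of distributions over bids $y$ with $\E[y(e)]\le0.03$ for all $e$. Let $\mathcal D$ be the set of distributions over bids $x$ that vanish outside $P$, with $\E[x(e)]\le1$ for all $e$. Both are nonempty polytopes.

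Given $\sigma\in\mathcal C$, draw $y^0,\ldots,y^{33}$ independently from $\sigma$. Let $x$ vanish outside $P$, and for $e\in P$ let
\[
x(e)=\min\Big\{\Lambda,\ 0.01+\max_{1\le r\le33}y^r(e)\Big\}.
\]
Then $x$ is independent of $y^0$, and its distribution is in $\mathcal D$, since $0.01+33\cdot0.03=1$. For $0\le r\le33$, let $P_r=\{e\in P:y^r(e)\le\max_{r'\ne r}y^{r'}(e)\}$. An item of $P$ is missing from at most one of these sets, so every two of them cover $P$. As $P$ is robust, at most one of them is unacceptable. By symmetry, $P_0$ is unacceptable with probability at most $\frac1{34}$. We have $P_0\subseteq\win(x,y^0)$ unless some entry of $y^0$ equals $\Lambda$, which has probability at most $0.03m/\Lambda=0.0003$. So $x$ loses to $y^0$ with probability at most $\frac1{34}+0.0003<0.03$.

By the minimax theorem, there is one $\pi\in\mathcal D$ that loses with probability at most $0.03$ against every $\sigma\in\mathcal C$. Let $f(y)$ be the probability that $x\sim\pi$ loses to $y$. The linear program $\max_{\sigma\in\mathcal C}\E_{y\sim\sigma}[f(y)]$ has value at most $0.03$. By duality there are $\alpha\in\mathbb R$ and $p\in\mathbb R^{\items}_{\ge0}$ with
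\[
f(y)\le\alpha+\langle p,y\rangle\ \text{ for every bid }y,
\qquad
\alpha+0.03\sum_e p(e)\le0.03.
\]
Taking $y=0$ shows that $\alpha\ge0$. Hence $\sum_e p(e)\le1$ and $\alpha\le0.03$.

Finally, let $\pi_i$ and $p_i$ be the averages of $\pi$ and $p$ over the $K_i$ robust bundles. Since these bundles are disjoint, the expected bid on each item is at most $1/K_i$.
\end{proof}

\paragraph{Step 2: one sample for the whole simplex.}
For $z\in\Delta_Q$, let $\mu_i(z)=32n_iz_i$. The {\em profile} of $z$ is the vector $a$ of positive integers given by $a_i=\lfloor\mu_i(z)\rfloor+1$, and its {\em size} is $N=\sum_i a_i$. Since $n_i\ge q$ for all $i$,
\begin{equation}
\label{eq:profile}
N>32\sum_i z_in_i\ge32q,
\qquad
\sum_i\frac{a_i}{K_i}\le\frac{32+1}{799}<\frac1{24}.
\end{equation}

A {\em slot} is a pair $s=(i,r)$ with $i\in Q$ and $1\le r\le32n_i+1$. We write $i(s)=i$ for its agent. The slots {\em of a profile} $a$ are the $N$ slots $(i,r)$ with $r\le a_i$. Every slot $s$ independently draws a bid $x_s$ from $\pi_{i(s)}$.

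For $w\in\mathbb R^Q_{\ge0}$, define the {\em cost} of a bid $x$ of agent $i$ as
\[
c_i(w,x)=\frac{K_i}{5}\sum_{j\in Q}w_j\langle p_j,x\rangle.
\]
It is linear and nondecreasing in $w$. For $x\sim\pi_i$ we have $\E\langle p_j,x\rangle\le1/K_i$ for every $j$, so the expected cost is at most $\frac15\sum_j w_j$.

With respect to a profile $a$ of size $N$, a bid $x$ of agent $i$ is {\em admissible} if $c_i(a,x)\le N$. It is {\em cheap} if $c_i(a+\mathbf 1,x)\le N-2q$, where $\mathbf 1$ is the all-ones vector. A slot $s$ of $a$ {\em survives} in $a$ if $x_s$ is cheap and does not lose to the maximum of the admissible bids of the other slots of $a$.

\begin{lemma}
\label{lem:sample}
With positive probability, in every profile at least a $\frac{3}{32}$ fraction of its slots survive.
\end{lemma}

\begin{proof}
Fix a profile $a$ of size $N$, and consider only its slots. Let $Z$ be the number of those that survive. It is a function of $\mathbf x=(x_s)$. For every slot draw a second, independent bid $x'_s$ from $\pi_{i(s)}$. Let $y_s$ be the maximum of the admissible bids among all $x_u$ and $x'_u$ with $u\ne s$. Call either of the two bids of slot $s$ {\em strong} if it is cheap and does not lose to $y_s$. Let $X$ be the number of strong first bids, and $X'$ the number of strong second bids. A slot whose first bid is strong survives, so $Z\ge X$.

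We first show that for every value of $\mathbf x$,
\begin{equation}
\label{eq:half}
\E[X'\mid\mathbf x]\ge N/2.
\end{equation}
By Markov's inequality and~(\ref{eq:profile}), the probability that $x'_s$ is not cheap is at most
\[
\frac{N+q}{5(N-2q)}\le\frac{33}{150}=0.22.
\]
The bid $x'_s$ is independent of $(\mathbf x,y_s)$. So by~(\ref{eq:linear}), given $\mathbf x$, it loses to $y_s$ with probability at most $0.03+\E[\langle p_{i(s)},y_s\rangle\mid\mathbf x]$. Each $y_s$ is at most the sum of all admissible first bids and all second bids. Therefore
\[
\sum_s\langle p_{i(s)},y_s\rangle
\le\sum_{u:\ x_u\text{ admissible}}\ \sum_j a_j\langle p_j,x_u\rangle
+\sum_u\sum_j a_j\langle p_j,x'_u\rangle.
\]
Slot $u$ contributes at most $5N/K_{i(u)}$ to the first sum, by admissibility. Its expected contribution to the second sum is at most $N/K_{i(u)}$. By~(\ref{eq:profile}), the conditional expectation of the right hand side is at most $6N\sum_i a_i/K_i\le N/4$. So the expected number of second bids that are not strong is at most $(0.22+0.03+0.25)N$, which proves~(\ref{eq:half}).

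Next we show that
\begin{equation}
\label{eq:swap}
\E\big[1.8^{X'}\cdot0.2^{X}\big]\le1.
\end{equation}
Fix all the bids, and swap the two bids of each slot independently with probability $\frac12$. The swaps change none of the vectors $y_s$, so they do not affect whether a given bid is strong. The slots thus contribute independent factors to $1.8^{X'}\cdot0.2^X$. The expectation of the factor of a slot is $1$ if neither of its bids is strong, $\frac{1.8+0.2}{2}=1$ if exactly one is strong, and $0.36$ if both are. Since the swaps preserve the joint distribution of the bids, (\ref{eq:swap}) follows.

Using $Z\ge X$, Jensen's inequality and~(\ref{eq:half}), we get from~(\ref{eq:swap}) that
\[
1\ge\E\Big[0.2^Z\cdot\E[1.8^{X'}\mid\mathbf x]\Big]\ge1.8^{N/2}\cdot\E[0.2^Z].
\]
By Markov's inequality, and since $1.8^{16}>12143>125\cdot97$,
\[
\Pr\Big[Z<\frac{3N}{32}\Big]\le5^{3N/32}\cdot1.8^{-N/2}\le97^{-N/32}.
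\]
As $(32/31)^{32}<3$ and $N\ge32q$, this is at most $(31/32)^N(3/97)^q$. The sum of $(31/32)^N$ over all vectors of $q$ positive integers is $31^q$. A union bound over the profiles thus gives a failure probability of at most $(93/97)^q<1$.
\end{proof}

\paragraph{Step 3: the families $\cB(z)$.}
Fix bids as in Lemma~\ref{lem:sample}. As $z$ moves, slots will enter and leave the competition, and a single entering slot might change the bundles of all the others. To prevent all these changes from happening at the same point, each slot will use its own criterion for which slots it competes against.

For a slot $s=(i,r)$, define two affine functions of $z$ and their minimum:
\[
g_s(z)=\mu_i(z)+1-r,\qquad
h_s(z)=\sum_j\mu_j(z)-c_i(\mu(z)+\mathbf 1,x_s),\qquad
\psi_s=\min\{g_s,h_s\}.
\]
Give each slot $s$ a number $\delta_s\in(0,\frac12)$. Say that $s$ is {\em steady} at $z$ if $\psi_u(z)\ne\delta_s$ for all slots $u$.

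We can choose these numbers so that at every $z$, at most $q-1$ slots are not steady. Indeed, if $q$ distinct slots $s_1,\ldots,s_q$ are not steady at $z$, then $(\delta_{s_1},\ldots,\delta_{s_q})=(f_1(z),\ldots,f_q(z))$, where each $f_k$ is one of the functions $g_u,h_u$. For fixed $f_1,\ldots,f_q$, the right hand side ranges over an affine image of the $(q-1)$-dimensional simplex, which has measure zero in $\mathbb R^q$. There are finitely many choices of slots and functions, so almost every choice of the numbers $\delta_s$ works. Fix one.

A slot $s$ is {\em present} at $z$ if $\psi_s(z)>\frac12$. The {\em rivals} of $s$ at $z$ are the slots $u\ne s$ with $\psi_u(z)>\delta_s$. Let $B_s(z)=\win(x_s,y)$, where $y$ is the maximum of the bids of the rivals of $s$. Define
\[
\cB(z)=\{B_s(z):\ s\text{ is present and steady at }z,\text{ and }B_s(z)\text{ is acceptable to }i(s)\}.
\]
Every two present slots are rivals of each other, so these bundles are pairwise disjoint. They are nonempty because thresholds are positive, and so different slots contribute different bundles. They lie in $\items'$ because the bids vanish elsewhere.

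If $(i,r)$ is present then $\mu_i(z)>r-\frac12>0$, which gives (a). If $s$ is present and steady at $z$, then by continuity it is present and steady, with the same rivals, throughout a neighborhood of $z$. There are finitely many slots, so (c) follows.

For (b), let $a$ be the profile of $z$ and $N$ its size, and write $\mu=\mu(z)$. Then
\[
a\le\mu+\mathbf 1\le a+\mathbf 1,\qquad N-q\le\sum_j\mu_j<N.
\]
Let $u=(j,r)$ be a rival of some slot. From $g_u(z)>0$ we get $r\le a_j$, so $u$ is a slot of $a$. From $h_u(z)>0$ we get $c_j(a,x_u)<N$, so $x_u$ is admissible. Consequently, if $s$ survives in $a$, then $B_s(z)$ is acceptable to $i(s)$.

A surviving slot $s=(i,r)$ has a cheap bid, so $h_s(z)\ge(N-q)-(N-2q)\ge1$. Also $g_s(z)\ge1$, unless $r=a_i$. Hence at most $q$ of the surviving slots are not present, and at most $q-1$ are not steady. By Lemma~\ref{lem:sample} and~(\ref{eq:profile}),
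\[
|\cB(z)|\ge\frac{3N}{32}-(2q-1)>3\sum_i z_in_i-2q\ge\sum_i z_in_i.
\]
This proves (b), and completes the proof of Lemma~\ref{lem:supply}. \hfill$\blacksquare$

\section{Discussion}

The low value of the RMMS on some submodular valuations is a limitation of the residual property in Definition~\ref{def:RMMS}. It is not forced by feasibility for all monotone valuations, by self-maximization, or by compatibility with partial EFX allocations. One share has all three properties, dominates the RMMS, and is within a constant factor of the MMS on every subadditive valuation.

\subsection{The factor of one half}

In Corollary~\ref{cor:main}, the fraction $\frac12$ of the $1$-out-of-$800n$ MMS is best possible. This remains true if $800n$ is replaced by any $d\ge2$ and all other requirements are dropped, as shown by a standard type of example (compare~\cite{GHS22}). Let the items form a $d\times d$ grid. One agent has value $2$ for bundles that contain a row, and another has value $2$ for bundles that contain a column. Each of them has value $1$ for all other nonempty bundles. Both valuations are subadditive and have $1$-out-of-$d$ MMS equal to $2$. Every row meets every column, so one of the two agents gets value at most $1$.

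The same example shows why Definition~\ref{def:CS} asks for robust bundles. No number of disjoint bundles that merely have value $t$ would make $t$ feasible.

\subsection{Open questions}

\begin{enumerate}
\item What is the largest $\rho$ for which $\max\{\RMMS,\rho\cdot\MMS\}$ is feasible for subadditive valuations? It lies between $\frac1{2400}$ and $\frac12$. We do not know whether it is smaller than the largest $\rho$ for which $\rho$-MMS alone is feasible.
\item Theorem~\ref{thm:main} gives no efficient algorithm. Computing the RMMS is already NP-hard~\cite{Fei25a}, so suppose that the agents supply their thresholds, robust bundles and residual partitions. Which further queries suffice for finding an $\RMMS^+$-allocation in polynomial time?
\item The market argument uses robust bundles only through Lemma~\ref{lem:supply}. Which other feasible shares admit such a semicontinuous supply? In particular, is the maximum of the RMMS and a feasible thinned quantile share itself feasible?
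\end{enumerate}

\end{document}
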